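# Sharp Continuous Dependence on the Layer Thickness for a Variational–Hemivariational Inequality of Frictional Contact

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how fast the displacement of an elastic body changes, in the energy norm, with the thickness of a layer covering a rigid foundation. The layer is homogeneous, the contact surface is smooth and lies away from the clamped boundary, the elasticity operator is Lipschitz in the space variable, and the usual smallness condition holds. For every admissible layer potential, the dependence is Hölder continuous with exponent $2/3$, uniformly for bounded thicknesses and $L^2$-bounded loads. This exponent is optimal. Such a uniform estimate holds locally on an open interval of thicknesses with an exponent $\kappa\in(2/3,1]$ if and only if the potential is locally of class $C^{1,2\kappa-1}$ there. When the contact surface has no edge, we compute the modulus of continuity over any sufficiently large ball of loads, up to constant factors, for every admissible potential.

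**Keywords** Continuous dependence · Variational–hemivariational inequality · Unilateral constraint · Modulus of continuity

**Mathematics Subject Classification** 35J87 · 47J20 · 49J40 · 74M10 · 74M15

## 1 Introduction

This paper is concerned with the rate at which the solution of a variational–hemivariational inequality responds to a change of its constraint set. We study a model from [8], in which an elastic body is in frictional contact with a rigid foundation covered by a layer of thickness $g$. Jiang and Zeng [4] use this thickness as a control.

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz domain. Its boundary $\Gamma$ is divided into measurable parts $\Gamma_1,\Gamma_2,\Gamma_3$ with $\operatorname{meas}(\Gamma_1)>0$. Subscripts $\nu$ and $\tau$ indicate normal and tangential components, and $\varepsilon(v)$ is the linearized strain. Put
$$V=\{v\in H^1(\Omega;\mathbb R^d): v=0\text{ on }\Gamma_1\},\qquad U(g)=\{v\in V: v_\nu\le g\text{ on }\Gamma_3\},$$
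with $\|v\|_V=\|\varepsilon(v)\|_{L^2}$. For an elasticity operator $\mathcal A$ and a *load* $f=(f_0,f_2)\in L^2(\Omega;\mathbb R^d)\times L^2(\Gamma_2;\mathbb R^d)$, we write
$$\langle Au,v\rangle=\int_\Omega\mathcal A(x,\varepsilon(u))\cdot\varepsilon(v),\qquad \langle f,v\rangle=\int_\Omega f_0\cdot v+\int_{\Gamma_2}f_2\cdot v.$$
The layer is described by a friction bound $F_b$ and a potential $j_\nu$ with Clarke derivative $j_\nu^0$.

**Problem 1** Given a number $g\ge0$ and a load $f$, find $u=u(g,f)\in U(g)$ such that, for all $v\in U(g)$,
$$\langle Au,v-u\rangle+\int_{\Gamma_3}F_b(u_\nu)(|v_\tau|-|u_\tau|)+\int_{\Gamma_3}j_\nu^0(u_\nu;v_\nu-u_\nu)\ge\langle f,v-u\rangle. \tag{1}$$

Continuity with respect to the constraint set is studied in [4,10,12], and Hölder estimates for abstract variational–hemivariational inequalities are given in [11]. The standard monotonicity argument for moving convex sets, cf. [1,13], gives the exponent $1/2$. We know of no better bound for Problem 1 with a general potential. The dilation argument in the proof of [4, Theorem 14] suggests that $u$ is even Lipschitz in $g>0$, but this is false for nonsmooth potentials (Remark 16). We therefore ask for the true size of
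$$M_R(g,g')=\sup_{\|f\|\le R}\|u(g',f)-u(g,f)\|_V,\qquad \delta=g'-g>0. \tag{2}$$

The answer is expressed through the nonnegative measure $\mu=j_\nu''+\alpha\,dr$, where $\alpha$ is the relaxed monotonicity constant of $\partial j_\nu$. Writing $\mu[r,s]$ and $\mu(s,t)$ for the masses of closed and open intervals, define
$$\omega(g,g')=\delta+\sup\ \min\Big\{\sqrt{a\,\mu[r,s]},\ \frac{a}{\mu(s,t)+(t-s)^{1/3}}\Big\}. \tag{3}$$
The supremum is over the *admissible triples* $(r,s,t)$, which are those with
$$r\le g,\qquad r\le s,\qquad t\le g',\qquad a:=(t-g)-(s-r)>0. \tag{4}$$
For these triples $a\le\delta$ and $t-s=a+(g-r)\ge a$.

We assume that the layer is homogeneous, that $\Gamma_3$ is smooth and lies away from $\Gamma_1$, that $\mathcal A$ is Lipschitz in $x$, and that the smallness condition holds; see (5) and (10)–(13). For thicknesses in a bounded range and $R$ large enough, we prove the following.

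- $c\,\omega(g,g')\le M_R(g,g')\le C\delta^{2/3}$ (Theorems 9 and 13). The exponent $2/3$ cannot be improved, even for a single load (Theorem 15).
- If $\Gamma_3$ has no edge, then $M_R$ is comparable to $\omega$ (Theorem 13).
- An exponent $\kappa\in(2/3,1]$ holds for $M_R$ locally on an open interval exactly when $j_\nu\in C^{1,2\kappa-1}_{\rm loc}$ there (Theorem 14).

The upper bound $C\delta^{2/3}$ allows $\Gamma_3$ to meet $\Gamma_2$, where $u$ need not belong to $H^2$. We do not prove the upper bound $C\omega$ in that case. The loads in our lower bounds include body forces.

The regularity tools are classical. We use tangential difference quotients, as in Brézis [2] and Kinderlehrer [5], and reverse Hölder inequalities [3]. The new ingredients are the comparison functions of Sect. 4 and the oscillating equilibria of Sect. 5.

Section 2 collects auxiliary facts, and Sect. 3 treats existence and regularity. Upper bounds are proved in Sect. 4 and lower bounds in Sect. 5. Section 6 applies the results to rigid–plastic and power-law layers.

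## 2 Preliminaries

We impose the following geometric hypothesis.
$$\begin{cases}\text{(a) }\Gamma_3\text{ is nonempty and open in }\Gamma,\text{ and }\overline\Gamma_1\cap\overline\Gamma_3=\emptyset.\\ \text{(b) }\Gamma_3\text{ is an open subset, with Lipschitz or empty boundary,}\\ \quad\ \text{of a smooth compact hypersurface }S\text{ without boundary.}\\ \text{(c) on }\Gamma_3,\ \nu\text{ agrees with a smooth unit normal field }n\text{ of }S.\end{cases} \tag{5}$$
We say that $\Gamma_3$ has no edge if
$$\Gamma_3=S. \tag{6}$$
One can choose $S$ in this way when the closures of the three boundary parts are disjoint.

Extend $n$ as the gradient of the signed distance to $S$. Fix a bounded open set $O\supset\overline\Gamma_3$ whose closure misses $\overline\Gamma_1$ and lies in a tubular neighborhood of $S$. A *cutoff* is a Lipschitz function $\zeta:\mathbb R^d\to[0,1]$ with compact support in $O\setminus(\Gamma\setminus\Gamma_3)$. The norm of $H^s(S)$ is denoted by $\|\cdot\|_s$. The extension and trace theorems [6] give a bounded linear map $E:H^{1/2}(\Gamma_3)\to V$ with $E\psi=\psi\nu$ on $\Gamma_3$.

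Near a point of $\overline\Gamma_3$, the boundary $\Gamma$ is a Lipschitz graph. The value of $n$ at this point is a limit of normals to the graph, so $S$ is locally a graph over the same hyperplane. The vertical projection from $\Gamma$ to $S$ is then locally bi-Lipschitz and fixes $\Gamma_3$. Consequently $\rho=\min\{1,\operatorname{dist}(\cdot,\Gamma\setminus\Gamma_3)\}$ satisfies
$$\int_\Omega\rho^{-b}+\int_{\Gamma_3}\rho^{-b}<\infty\qquad\text{for all }b<1. \tag{7}$$
For the same reason, if the trace $\psi$ of $v\in H^1(\Omega)$ has compact support in $\Gamma_3$, then its extension by zero to $S$ satisfies
$$\|\psi\|_{1/2}\le C\|v\|_{H^1(\Omega)}, \tag{8}$$
with $C$ independent of the support.

We also use the standard inequalities
$$\|\psi\|_{1/2}^2\le C_q\|\psi\|_{L^\infty}\|\psi\|_{W^{1,q}(S)},\qquad \|\psi\eta\|_{1/2}\le C\big(\|\psi\|_{L^\infty}\|\eta\|_{1/2}+\|\eta\|_{L^\infty}\|\psi\|_{1/2}\big), \tag{9}$$
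where $1<q<\infty$. The first holds because $(1-\Delta_S)^{1/2}$ maps $W^{1,q}(S)$ into $L^q(S)$.

The next statement is a form of Gehring's lemma.

**Lemma 2** [3, Chap. V] *Let $O'\Subset O$ be open, $0\le W\in L^2(O)$ and $0\le H\in L^3(O)$. Suppose that, for some $b\ge2$ and $C_0,r_0>0$,*
$$r^{-d}\int_{B_r}W^2\le C_0\Big(r^{-d}\int_{B_{br}}W^{3/2}\Big)^{4/3}+C_0r^{-d}\int_{B_{br}}H^2$$
*for all concentric balls with $r\le r_0$ and $B_{br}\subset O$. Then $\|W\|_{L^p(O')}\le C(\|W\|_{L^2}+\|H\|_{L^3})$, where $p>2$ and $C$ depend only on $b,C_0,r_0,O,O'$.*

The cube root in (3) enters through the following lemma. Related results on roots of Sobolev functions are due to Lions and Villani [7] and Mironescu [9].

**Lemma 3** *If $0\le v\in H^{3/2}(S)$, then $\|v^{1/3}\|_{1/2}\le C\|v\|_{3/2}^{1/3}$.*

*Proof* First let $0\le z\in H^1(\mathbb R^{d-1})$ be supported in a fixed ball $B$. For a unit vector $\theta$, let $m_\theta$ be the one-dimensional maximal function of $|\nabla z|$ in the direction $\theta$, so that $\|m_\theta\|_{L^2}\le C\|\nabla z\|_{L^2}$. By symmetry, in the Gagliardo seminorm of $\sqrt z$ it suffices to consider pairs $x$, $y=x+h\theta$ with $z(y)<z(x)$. For almost all such pairs, $x\in B$ and
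$$|\sqrt{z(x)}-\sqrt{z(y)}|^2\le\min\{z(x),\,h^2m_\theta(x)^2/z(x)\}.$$
The integral of the right-hand side against $h^{-2}dh$ over $(0,\infty)$ is $2m_\theta(x)$. Now integrate in $x\in B$ and in $\theta$. Applying the result to $\chi_i^2z$, for a partition of unity $(\chi_i)$ on $S$, we get
$$\|\sqrt z\|_{1/2}^2\le C\|z\|_{H^1(S)}\qquad\text{for }0\le z\in H^1(S).$$

Let $\|v\|_{3/2}=1$ and $y=(v+\epsilon)^{1/3}\in H^1(S)$, where $0<\epsilon\le1$. Then
$$\int_S|\nabla_S(y^2)|^2=\frac43\int_S\nabla_Sv\cdot\nabla_Sy\le C\|y\|_{1/2}.$$
Taking $z=y^2$ gives $\|y\|_{1/2}^2\le C(1+\|y\|_{1/2}^{1/2})$, so $\|y\|_{1/2}\le C$. Letting $\epsilon\to0$ proves the lemma. □

## 3 Existence and Regularity Results

The data of Problem 1 are subject to the following hypotheses.
$$\begin{cases}\mathcal A:\overline\Omega\times\mathbb S^d\to\mathbb S^d\text{ satisfies }\mathcal A(x,0)=0\text{ and}\\ \text{(a) }(\mathcal A(x,\varepsilon_1)-\mathcal A(x,\varepsilon_2))\cdot(\varepsilon_1-\varepsilon_2)\ge\alpha_{\mathcal A}|\varepsilon_1-\varepsilon_2|^2,\\ \text{(b) }|\mathcal A(x,\varepsilon_1)-\mathcal A(y,\varepsilon_2)|\le L_{\mathcal A}\big(|\varepsilon_1-\varepsilon_2|+|x-y|(1+|\varepsilon_1|)\big).\end{cases} \tag{10}$$
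$$F_b:\mathbb R\to[0,\infty)\text{ is }L_F\text{-Lipschitz and vanishes on }(-\infty,0]. \tag{11}$$
$$\begin{cases}j_\nu:\mathbb R\to\mathbb R\text{ is locally Lipschitz, with }|\partial j_\nu(r)|\le c_0+c_1|r|,\\ J(r)=j_\nu(r)+\frac\alpha2r^2\text{ is convex for some }\alpha\ge0.\end{cases} \tag{12}$$
$$m:=\alpha_{\mathcal A}-(L_F+\alpha)\|\gamma\|^2>0. \tag{13}$$
Here $\mathbb S^d$ is the space of symmetric matrices and $\gamma:V\to L^2(\Gamma;\mathbb R^d)$ is the trace operator. These are the hypotheses of [4, Theorem 25], with two additions: $\mathcal A$ is Lipschitz in $x$, and $F_b,j_\nu$ do not depend on $x$.

Let $\beta_\pm$ be the one-sided derivatives of $J$. Then $\mu=J''$, $\mu[r,s]=\beta_+(s)-\beta_-(r)$, $\mu(s,t)=\beta_-(t)-\beta_+(s)$, and
$$j_\nu^0(r;e)=\beta_+(r)e^+-\beta_-(r)e^--\alpha re. \tag{14}$$

From now on (5) and (10)–(13) are in force. We fix $\bar g,R>0$ and take $0\le g<g'\le\bar g$ and $\|f\|\le R$. Constants $c,C>0$ may depend on the fixed data, but not on $g$, $g'$ or $f$. We write
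$$u=u(g,f),\quad u'=u(g',f),\quad w=u'-u,\quad \sigma=\mathcal A(\cdot,\varepsilon(u)),\quad W=|u|+|\nabla u|.$$
Every statement about $u$ also applies to $u'$, and primes mark the corresponding quantities.

**Theorem 4** *Problem 1 has a unique solution, and $\|u\|_V\le C$.*

Existence and uniqueness are given by [8, Theorem 32]; see also [4, Theorem 25(i)]. The bound follows by taking $v=0$ in (1).

For $x\in\overline\Omega\cap\overline O$, a matrix $P$ and a vector $\xi$, consider the equation
$$\mathcal A\big(x,\operatorname{sym}(P+b\otimes n(x))\big)\,n(x)=\xi. \tag{15}$$
Its left-hand side is Lipschitz and strongly monotone in $b$, because $|\operatorname{sym}(b\otimes n)|^2\ge|b|^2/2$. Hence there is a unique solution $b=\mathcal B(x,P,\xi)$. Moreover, $\mathcal B(x,0,0)=0$ and $\mathcal B$ obeys an estimate of the form (10)(b). In particular, composition with $\mathcal A$ or $\mathcal B$ preserves bounded sets in $H^1$ and in $H^{1/2}$.

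Let $X_1,\dots,X_d$ be smooth compactly supported vector fields, tangent to $S$, with $X_i=e_i-n_in$ on $O$. Write $\nabla_Tu$ for the matrix with columns $\partial_{X_i}u$, so that $\nabla u=\nabla_Tu+\partial_nu\otimes n$ on $\Omega\cap O$.

**Lemma 5** *For every cutoff $\zeta$,*
$$\|\zeta\nabla_Tu\|_{H^1(\Omega)}\le C\big(1+\||\nabla\zeta|W\|_{L^2(\Omega)}\big), \tag{16}$$
*with $C$ independent of $\zeta$. In a neighborhood in $\Omega$ of any compact set $K\subset\Gamma_3$, we have $u\in H^2$ and $\sigma\in H^1$, with norms at most $C_K$.*

*Proof* Let $\Phi_h$ be the flow of $X_i$. For small $|h|$, it preserves $\Omega$ and $\Gamma_3$ near $\operatorname{supp}\zeta$. Choose rotations $Q_h(x)$, smooth in $(h,x)$ for $x\in\overline O$, with $Q_0=I$ and $Q_h(x)n(\Phi_hx)=n(x)$. Put $T_hv=Q_h(v\circ\Phi_h)$. On $\Gamma_3$, near $\operatorname{supp}\zeta$,
$$(T_hv)_\nu=v_\nu\circ\Phi_h,\qquad |(T_hv)_\tau|=|v_\tau|\circ\Phi_h.$$

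Set $D=T_hu-u$ and $z=\zeta^2D$. Both $u+z$ and $T_hu-z$ are pointwise convex combinations of $u$ and $T_hu$. Hence $u+z$ and $u-T_h^{-1}z$ belong to $U(g)$. Insert them in (1), and change variables by $\Phi_h$ on the left-hand side of the second inequality. The volume and surface Jacobians are $1+O(h)$, and
$$|\nabla T_hv-(\nabla v)\circ\Phi_h|\le C|h|\,(|v|+|\nabla v|)\circ\Phi_h,\qquad \|T_h^{-1}z-z\|_{L^2}\le C|h|\|z\|_V.$$
By (10)–(12), the second inequality thus becomes (1) for the pair $(T_hu,T_hu-z)$, up to an error $C|h|\|z\|_V$. Adding the two inequalities, and using (11), (14) and the convexity of the norm, we find
$$\int_\Omega\big(\mathcal A(x,\varepsilon(T_hu))-\mathcal A(x,\varepsilon(u))\big)\cdot\varepsilon(\zeta^2D)\le(L_F+\alpha)\int_{\Gamma_3}|\zeta D|^2+C|h|\|z\|_V.$$

Let $y=\|\zeta D\|_V$ and $b=\||\nabla\zeta||D|\|_{L^2}$. The left-hand side is at least $\alpha_{\mathcal A}y^2-Cb(y+b)$, and $\|z\|_V\le y+b$. So (13) gives $y\le C(b+|h|)$. As $h\to0$, the quotient $D/h$ converges in $L^2(\Omega\cap\operatorname{supp}\zeta)$ to $\partial_{X_i}u+\dot Q_0u$. Korn's inequality now yields (16).

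Take $\zeta=1$ near $K$. There $\partial_{X_i}\nabla u\in L^2$, and hence $\partial_{X_i}\sigma\in L^2$ by (10)(b). The equilibrium equation reads
$$-f_0=\operatorname{Div}\sigma=\sum_i(\partial_{X_i}\sigma)e_i+\partial_n(\sigma n),$$
so $\sigma n\in H^1$ near $K$. Finally, $\partial_nu=\mathcal B(\cdot,\nabla_Tu,\sigma n)\in H^1$ near $K$. □

On $\Gamma_3$ we set $\phi=u_\nu$ and $\pi=\alpha u_\nu-\sigma_\nu$. The contact law is represented by the monotone graph
$$G_g=\{(r,p): r\le g,\ \ p\ge\beta_-(r),\ \text{ and }p\le\beta_+(r)\text{ if }r<g\}.$$

**Lemma 6** *We have $(\phi,\pi)\in G_g$ a.e. on $\Gamma_3$. If $\psi\in H^{1/2}(S)$ is supported in a compact set $K\subset\Gamma_3$, then*
$$\Big|\int_{\Gamma_3}(\pi'-\pi)\psi\Big|\le C_K\|w\|_V\|\psi\|_{1/2}, \tag{17}$$
*with $C_K$ independent of $R$. If (6) holds, then also*
$$\|\phi\|_{3/2}+\|\pi\|_{1/2}\le C,\qquad m\|w\|_V^2\le\int_S(\pi-\pi')(\phi'-\phi). \tag{18}$$

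*Proof* Test (1) with $u+\zeta(r-u\cdot n)n$, where $r\le g$ and $\zeta$ is an arbitrary cutoff. Green's formula and (14) show that, almost everywhere and for all rational $r\le g$,
$$\pi(r-\phi)\le\beta_+(\phi)(r-\phi)^+-\beta_-(\phi)(r-\phi)^-.$$
This means that $(\phi,\pi)\in G_g$.

For a cutoff $\zeta$ equal to $1$ on $K$, Green's formula also gives
$$\langle Au'-Au,\zeta E\psi\rangle=\int_{\Gamma_3}(\pi-\pi'+\alpha w_\nu)\psi, \tag{19}$$
which implies (17).

Under (6) we can take $K=S$. The first bound in (18) follows from Lemma 5. With $z=\zeta Ew_\nu$, test the inequality for $u$ with $u'-z$, and that for $u'$ with $u+z$. Adding gives
$$\langle Au'-Au,w-z\rangle\le L_F\|\gamma\|^2\|w\|_V^2.$$
Together with (19) for $\psi=w_\nu$, this is the second bound. □

Near the edge of $\Gamma_3$ we need one more estimate.

**Lemma 7** *For every open $O'\Subset O$ there are $p>2$ and $C$ such that $\|W\|_{L^p(\Omega\cap O')}\le C$.*

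*Proof* Choose $C_1$ with $F_b(r)+|\partial j_\nu(r)|\le C_1(1+|r|)$. Since $d\le3$, the functional
$$\psi\mapsto\int_\Omega|f_0|\psi+\int_{\Gamma_2}|f_2|\psi+C_1\int_{\Gamma_3}(1+|u|)\psi$$
is bounded on $W^{1,3/2}(\Omega)$. It is therefore majorized by $\int_\Omega H(|\psi|+|\nabla\psi|)$ for some $H\ge0$ with $\|H\|_{L^3}\le C$. Extend $W$ and $H$ by zero outside $\Omega$.

Let $b$ be a large constant determined by the Lipschitz character of $\Omega$. Consider a small ball $B_r$ which meets $\Omega$ and satisfies $B_{br}\subset O$, and write $\Omega_r=\Omega\cap B_r$. If $B_{2r}$ misses $\Gamma_3$, let $\bar u$ be the mean of $u$ over $\Omega_{3r}$. Otherwise, let $Q$ be a smooth orthonormal frame on $B_{br}$, with last column $n$ and uniformly bounded derivatives, and put $\bar u=Q\xi$, where $\xi$ is the mean of $Q^Tu$ over $\Gamma_3\cap B_{3r}$. By (5), this set has measure at least $cr^{d-1}$.

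In both cases $\bar u_\nu\le g$ on $\Gamma_3\cap B_{2r}$. The scaled trace and Sobolev–Poincaré inequalities give
$$I:=\int_{\Omega_{2r}}\big(r^{-2}|u-\bar u|^2+|\bar u|^2+|\nabla\bar u|^2\big)\le Cr^d\Big(r^{-d}\int_{B_{br}}W^{3/2}\Big)^{4/3}.$$

Take $\chi\in C_c^\infty(B_{2r};[0,1])$ with $\chi=1$ on $B_r$ and $|\nabla\chi|\le C/r$. Put $z=\chi(u-\bar u)\in V$. Testing (1) with $u-\chi z\in U(g)$, we obtain
$$\alpha_{\mathcal A}\|\chi\varepsilon(u)\|_{L^2}^2\le CI^{1/2}\|\chi\varepsilon(u)\|_{L^2}+C\|H\|_{L^2(B_{2r})}\|z\|_{H^1}.$$
Korn's inequality in $V$ gives $\|z\|_{H^1}\le C(\|\chi\varepsilon(u)\|_{L^2}+I^{1/2})$. Hence $\int_{B_r}W^2\le CI+C\int_{B_{2r}}H^2$, and Lemma 2 applies. □

## 4 Continuous Dependence

We first reduce the estimate of $w$ to the choice of a scalar function on $\Gamma_3$.

**Lemma 8** *Let $Z\in H^{1/2}(\Gamma_3)$ satisfy $(\phi'-g)^+\le Z\le\delta$. Then*
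$$\|w\|_V^2\le C\|Z\|_{H^{1/2}(\Gamma_3)}^2+C\delta\int_{\{0\le w_\nu<Z\}}\mu[\phi,\phi']. \tag{20}$$

*Proof* We have $u'-EZ\in U(g)$ and $u+EZ\in U(g')$. Use these as test functions and add. With $e=w_\nu-Z$, formula (14) gives
$$\langle Au'-Au,w-EZ\rangle\le\int_{\Gamma_3}\Big[L_F|w|^2+\alpha w_\nu e+(\beta_+(\phi)-\beta_-(\phi'))e^++(\beta_+(\phi')-\beta_-(\phi))e^-\Big].$$
The third term in the integrand is nonpositive, since $e>0$ implies $\phi<\phi'$. The fourth is nonpositive outside $\{0\le w_\nu<Z\}$, and on that set it is at most $\delta\mu[\phi,\phi']$. Now apply (10), (13) and Young's inequality. □

The choice $Z=\delta$ gives the classical exponent $1/2$. A truncation of $w_\nu$ does better.

**Theorem 9** *Assume (5) and (10)–(13). Then $M_R(g,g')\le C(g'-g)^{2/3}$ for $0\le g<g'\le\bar g$.*

*Proof* Take $Z=\min\{w_\nu^+,\delta\}$ and put $y=\|Z\|_{H^{1/2}(\Gamma_3)}<\infty$. Since $\phi\le g$ and $\phi'\le g'$, Lemma 8 applies. The set in (20) is empty, so $\|w\|_V\le Cy$.

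Fix an open set $O'$ with $\overline\Gamma_3\subset O'\Subset O$, and $\chi\in C_c^\infty(O';[0,1])$ equal to $1$ on $\overline\Gamma_3$. With $p$ from Lemma 7, choose $\theta\in(0,1)$ such that $2(1-\theta)p/(p-2)<1$. The cutoffs $\zeta_l=\chi(\rho^\theta-1/l)^+$ satisfy $|\nabla\zeta_l|\le C\rho^{\theta-1}$. By (7), Lemma 7 and Hölder's inequality,
$$\||\nabla\zeta_l|(W+W')\|_{L^2(\Omega)}\le C.$$
Thus (16) and (8) give $\|\zeta_l\nabla_Sw_\nu\|_{1/2}\le C$, uniformly in $l$.

By Lemma 5, $Z\in H^1_{\rm loc}(\Gamma_3)$, and $|\nabla_SZ|^2=\nabla_Sw_\nu\cdot\nabla_SZ$. Extending $Z$ to an element of $H^{1/2}(S)$ and using duality, we get
$$\int_{\Gamma_3}\zeta_l|\nabla_SZ|^2=\int_{\Gamma_3}\zeta_l\nabla_Sw_\nu\cdot\nabla_SZ\le Cy.$$
Letting $l\to\infty$ gives $\int_{\Gamma_3}\rho^\theta|\nabla_SZ|^2\le Cy$.

Fix $1<q<2/(1+\theta)$. Hölder's inequality and (7) show that $\|\nabla_SZ\|_{L^q(\Gamma_3)}\le Cy^{1/2}$. Extend $Z$ to $W^{1,q}(S)$ and truncate the extension to $[0,\delta]$. Then (9) yields
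$$y^2\le C\delta(\delta+y^{1/2}).$$
Since $\delta\le\bar g$, it follows that $y\le C\delta^{2/3}$. □

To detect the finer structure of the potential, we use a comparison function which depends on both the displacement and the pressure.

**Theorem 10** *Assume (5), (6) and (10)–(13). Then $M_R(g,g')\le C\omega(g,g')$ for $0\le g<g'\le\bar g$.*

*Proof* Put $\lambda=2\omega(g,g')$ and define
$$\Psi(p)=\max_{g\le t\le g'}\big[t-g-\lambda(\beta_-(t)-p)^+\big],\qquad \Theta=\big(\Psi(\pi)-\lambda(g-\phi)^{1/3}\big)^+.$$
The maximum exists because $\beta_-$ is lower semicontinuous. The function $\Psi$ is $\lambda$-Lipschitz, and $0\le\Theta\le\delta\le\lambda$. By (18) and Lemma 3,
$$\|\Theta\|_{1/2}\le C\lambda.$$
Let $e=\Theta-(\phi'-\phi)$. We claim that
$$(\pi'-\pi)e\le\lambda^2+\lambda^{3/2}|\pi'-\pi|\qquad\text{a.e. on }S. \tag{21}$$

Suppose first that $\pi'<\pi$. It suffices to show that $e\ge0$, which is clear if $\phi'\le\phi$. If $\phi'>\phi$, then
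$$\beta_+(\phi)\le\beta_-(\phi')\le\pi'<\pi,$$
and this forces $\phi=g$. The choice $t=\phi'$ in the definition of $\Psi$ gives $\Theta\ge\phi'-g$, so again $e\ge0$.

It remains to treat the case $\pi'>\pi$ and $e>\lambda^{3/2}$. Here $\phi\le\phi'$, since otherwise $\pi'\le\beta_+(\phi')\le\beta_-(\phi)\le\pi$. In particular $\Theta\ge e>0$. Let $t$ attain the maximum in $\Psi(\pi)$, and put $r=\phi$, $s=\phi'$. Then
$$a=(t-g)-(s-r)=e+\lambda(\beta_-(t)-\pi)^++\lambda(g-r)^{1/3}\ge e.$$
So $(r,s,t)$ is admissible. As $s<t\le g'$, we have $\beta_-(r)\le\pi<\pi'\le\beta_+(s)$. Therefore
$$\pi'-\pi\le\mu[r,s],\qquad \mu(s,t)\le\beta_-(t)-\pi.$$
Also $a\ge\lambda a^{1/3}$, because $a>\lambda^{3/2}$. Consequently
$$2a\ge\lambda\big(\mu(s,t)+(g-r)^{1/3}+a^{1/3}\big)\ge\lambda\big(\mu(s,t)+(t-s)^{1/3}\big).$$
Thus the second entry of the minimum in (3) is at least $\omega$. The minimum itself is at most $\omega-\delta$, so $a\mu[r,s]\le\omega^2$. Hence $(\pi'-\pi)e\le a\mu[r,s]\le\lambda^2$, which proves (21).

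By (17) and (18), $\|\pi'-\pi\|_{-1/2}\le C\|w\|_V$ and $\|\pi'-\pi\|_{1/2}\le C$. Interpolation gives $\|\pi'-\pi\|_{L^2}\le C\|w\|_V^{1/2}$. From (18) and (21) we conclude that
$$m\|w\|_V^2\le\int_S(\pi-\pi')\Theta+\int_S(\pi'-\pi)e\le C\big(\lambda\|w\|_V+\lambda^2+\lambda^{3/2}\|w\|_V^{1/2}\big).$$
Young's inequality gives $\|w\|_V\le C\lambda$. □

## 5 Optimality of the Estimates

In this section (6) is needed only where stated. We first show that every sufficiently regular state of the layer is produced by some load.

**Lemma 11** *Let $\phi\in H^{3/2}(S)$ and $\pi\in H^{1/2}(S)$ satisfy $(\phi,\pi)\in G_g$ a.e. on $\Gamma_3$. Then there is a load $f$ whose solution $u(g,f)$ has $u_\nu=\phi$ and $\alpha u_\nu-\sigma_\nu=\pi$ on $\Gamma_3$. It satisfies $\|f\|\le C(1+\|\phi\|_{3/2}+\|\pi\|_{1/2})$, with $C$ independent of $R$.*

*Proof* The function $b=\mathcal B(\cdot,\nabla_T(\phi n),(\alpha\phi-\pi)n)$ belongs to $H^{1/2}(\Gamma_3)$. Extend it to $S$. The trace theorem gives $u\in H^2(\mathbb R^d;\mathbb R^d)$ with $u=\phi n$ and $\partial_nu=b$ on $S$. Multiply $u$ by a fixed smooth function supported in $O$ and equal to $1$ near $\overline\Gamma_3$.

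Then $u\in U(g)$ and $\sigma=\mathcal A(\cdot,\varepsilon(u))\in H^1(\Omega)$. By (15), $u_\tau=0$ and $\sigma\nu=(\alpha\phi-\pi)\nu$ on $\Gamma_3$. Put $f_0=-\operatorname{Div}\sigma$ and $f_2=\sigma\nu|_{\Gamma_2}$. The stated bound follows from the construction.

Let $v\in U(g)$ and $e=v_\nu-\phi$. The left-hand side of (1) minus its right-hand side equals
$$\int_{\Gamma_3}\big[F_b(\phi)|v_\tau|+(\beta_+(\phi)-\pi)e^++(\pi-\beta_-(\phi))e^-\big].$$
Each term is nonnegative, since $e>0$ implies $\phi<g$. So $u=u(g,f)$. □

Next we construct a periodic motion along an arbitrary arc of the graph of $\partial J$, with bounds that do not depend on the shape of the arc. On $\mathbb T=\mathbb R/\mathbb Z$, let $I_0=[-\frac18,\frac18]$ and $I_1=[\frac38,\frac58]$.

**Lemma 12** *Let $s<t$ and $D=\mu(s,t)+(t-s)^{1/3}$. There are functions $\hat\phi,\hat\pi$ on $\mathbb T$ such that*

(i) *$0\le\hat\phi\le t-s$ and $\beta_+(s)+\hat\pi\in\partial J(s+\hat\phi)$ a.e.;*

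(ii) *$\hat\phi=\hat\pi=0$ on $I_0$, and $\hat\phi=t-s$ on $I_1$;*

(iii) *$\|\hat\phi\|_{H^{3/2}(\mathbb T)}\le CD^3$ and $\|\hat\pi\|_{H^{1/2}(\mathbb T)}\le CD$, with an absolute constant $C$.*

*Proof* Define a convex function by
$$P(y)=\frac{J(s+(t-s)y)-\beta_+(s)(t-s)y}{D(t-s)}\quad\text{for }0\le y\le1,$$
and $P=+\infty$ elsewhere. With $p_1=\mu(s,t)/D\le1$, we have $\partial P(0)=(-\infty,0]$, $\partial P(1)=[p_1,\infty)$, and $\partial P(y)\subset[0,p_1]$ for $0<y<1$.

Let $\Lambda=1+(-d^2/dx^2)^{1/2}$ on $\mathbb T$. Fix smooth functions $\xi_0,\xi_1:\mathbb T\to[0,1]$ with disjoint supports and $\xi_i=1$ on $I_i$. Fix also a smooth $h$ such that
$$h\ge\Lambda\xi_1+1\ \text{ on }\operatorname{supp}\xi_1,\qquad h\le\Lambda(1-\xi_0)\ \text{ on }\operatorname{supp}\xi_0.$$
These choices do not depend on $P$.

Let $y$ minimize $\frac12\langle\Lambda y,y\rangle+\int_{\mathbb T}(P(y)-hy)$ over $H^{1/2}(\mathbb T)$. The map $h\mapsto y$ commutes with translations and is Lipschitz from $H^{-1/2}$ to $H^{1/2}$, with an absolute constant. Difference quotients therefore give $\|y\|_{H^{3/2}}\le C$. Hence $p=h-\Lambda y$ satisfies $\|p\|_{H^{1/2}}\le C$, and the optimality condition says that $p\in\partial P(y)$ a.e.

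On $\{y<\xi_1\}$ we have $p\le1$ and $\xi_1>0$, so $\Lambda(\xi_1-y)\le0$ there. Since $\langle\Lambda v,v^+\rangle\ge\|v^+\|_{L^2}^2$ for all $v\in H^{1/2}(\mathbb T)$, it follows that $y\ge\xi_1$. On $\{y>1-\xi_0\}$ we have $p\ge0$ and $\xi_0>0$, and the same argument gives $y\le1-\xi_0$.

The functions $\hat\phi=(t-s)y$ and $\hat\pi=D\min\{p^+,p_1\}$ have the required properties. □

We transfer periodic functions to the contact surface as follows. Fix a chart in $\Gamma_3$ with coordinates $|y|<3$, and put $\vartheta=|y|-1$ and $K=\{0\le\vartheta\le1\}$. Let $N\ge1$ be an integer, and let $\psi$ be a function on $\mathbb T$ vanishing on $[-\frac1{16},\frac1{16}]$. Define $\psi_N=\psi(N\vartheta)$ on $K$ and $\psi_N=0$ on $S\setminus K$. Then
$$\|\psi_N\|_\theta\le CN^\theta\|\psi\|_{H^\theta(\mathbb T)},\qquad 0\le\theta\le2. \tag{22}$$
Indeed, take a smooth periodic $\chi$ which vanishes near $0$ and equals $1$ outside $[-\frac1{16},\frac1{16}]$. The bound for the operator $\psi\mapsto(\chi\psi)_N$ follows from the chain rule when $\theta=0,2$, and from interpolation in between.

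Fix a smooth, nonzero $\eta^0\ge0$ supported in $(\frac1{16},\frac18)\subset I_0$. Its translate $\eta^1=\eta^0(\cdot-\frac12)$ is supported in $I_1$. We have
$$\int_S\eta^1_N\ge c,\qquad \|\eta^0_N-\eta^1_N\|_{-1/2}\le CN^{-1/2}. \tag{23}$$
The first bound is immediate in polar coordinates. For the second, $\eta^0-\eta^1$ has a periodic primitive supported in $(\frac1{16},\frac58)$. Integration by parts along $\nabla_S\vartheta$ bounds the $H^{-1}$ norm of $\eta^0_N-\eta^1_N$ by $C/N$, and we interpolate with its bounded $L^2$ norm.

We can now state the main result.

**Theorem 13** *Assume (5) and (10)–(13), and fix $\bar g>0$. There are $R_0,c>0$ such that $M_R(g,g')\ge c\,\omega(g,g')$ for all $R\ge R_0$ and $0\le g<g'\le\bar g$. If (6) also holds, then for each $R\ge R_0$ there is $C$ such that*
$$c\,\omega(g,g')\le M_R(g,g')\le C\,\omega(g,g')\qquad\text{for all }0\le g<g'\le\bar g.$$

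*Proof* The upper bound is Theorem 10. For the lower bound, first apply Lemma 11 at thickness $g'$ to the constant pair $(g',\beta_-(g'))$. The resulting load has norm at most a constant $R_0$, and $w_\nu\ge\delta$ on $\Gamma_3$. Thus $M_R(g,g')\ge c\delta$.

Now let $(r,s,t)$ be admissible, and let $\ell$ be the corresponding minimum in (3). We must show that $M_R(g,g')\ge c\ell$, and we may assume $\ell>\delta\ge a$. Put $N=\lfloor(\ell/a)^2\rfloor\ge1$. With $D$ as in Lemma 12,
$$N^{1/2}\le\ell/a\le2N^{1/2},\qquad N^{1/2}D\le1.$$
In particular $t-s\le1$. Since $t>g\ge0$, this gives $-1\le s\le\bar g$. Define
$$\phi'=s+\hat\phi_N,\qquad \pi'=\beta_+(s)+\hat\pi_N.$$
By Lemma 12 and (22), this pair lies in $G_{g'}$ and is uniformly bounded in $H^{3/2}(S)\times H^{1/2}(S)$. After enlarging $R_0$, Lemma 11 realizes it by $u'=u(g',f)$ with $\|f\|\le R_0$.

Let $u=u(g,f)$. Extend $w_\nu$ to $S$ with $\|w_\nu\|_{1/2}\le C\|w\|_V$, and put
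$$Y=\min\{(w_\nu-(s-r))^+,a\}.$$
Since $s\ge r$, we have $\|Y\|_{1/2}\le C\|w\|_V$.

On $\operatorname{supp}\eta^1_N$ we have $\phi'=t$ and $\phi\le g$, so $Y=a$. Hence (23) gives
$$\int_S\eta^0_NY\ge ca-CN^{-1/2}\|w\|_V.$$
On $\operatorname{supp}\eta^0_N$ we have $\phi'=s$ and $\pi'=\beta_+(s)$. At points of this set where $Y>0$, we get $\phi<r\le g$, and so $\pi\le\beta_+(\phi)\le\beta_-(r)$. Thus $\pi'-\pi\ge\mu[r,s]$ there. Using (17), (9) and (22), we obtain
$$\mu[r,s]\big(ca-CN^{-1/2}\|w\|_V\big)\le\int_{\Gamma_3}(\pi'-\pi)\eta^0_NY\le C\|w\|_V\big(\|w\|_V+aN^{1/2}\big).$$

Write $\|w\|_V=x\ell$. Since $a\mu[r,s]\ge\ell^2$, the last inequality implies $c-Cx\le Cx(x+1)$. Therefore $x$ is bounded below by a positive constant. □

**Theorem 14** *Assume (5) and (10)–(13). Let $R\ge R_0$, let $2/3<\kappa\le1$, and let $I\subset(0,\bar g)$ be an open interval. The following are equivalent.*

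(i) *On each compact subinterval of $I$, $M_R(g,g')\le C(g'-g)^\kappa$ for some $C$.*

(ii) *$j_\nu\in C^{1,2\kappa-1}_{\rm loc}(I)$.*

*Proof* Assume (ii). Let $g,g'\in[g_1,g_2]\subset I$, and fix $\epsilon>0$ with $g_1-2\epsilon\in I$. By Theorem 4 we may assume $\delta\le\epsilon$. Apply Lemma 8 with
$$Z=\delta\min\{1,(\phi'-g+\epsilon)^+/\epsilon\}.$$
Its $H^{1/2}$ norm is at most $C\delta$. Where $0\le w_\nu<Z$, the interval $[\phi,\phi']$ has length at most $\delta$ and lies in $[g_1-2\epsilon,g_2]$, so $\mu[\phi,\phi']\le C\delta^{2\kappa-1}$. This proves (i).

Conversely, assume (i), and take $g_1<g_2<g_3$ in $I$. For $x\in[g_1,g_2]$ and small $h>0$, put $x_i=x+ih$ and $\mu_i=\mu[x_i,x_{i+1}]$, for those $i\ge0$ with $x_{i+1}\le g_3$. The triple $(x_i,x_{i+1},x_{i+2})$ is admissible for the thicknesses $x_i,x_{i+2}$, with $a=h$. Theorem 13 therefore gives
$$\min\Big\{\sqrt{h\mu_i},\ \frac{h}{\mu_{i+1}+h^{1/3}}\Big\}\le C_0h^\kappa\qquad\text{if }x_{i+2}\le g_3. \tag{24}$$
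There are at least $c/h$ indices, and $\sum_i\mu_i\le2\mu[g_1,g_3]$. Hence $\mu_i\le C_1h\le C_1h^{2\kappa-1}$ for some $i$. We may take $C_1\ge C_0^2$.

Since $\kappa>2/3$, all small $h$ satisfy $C_1h^{2\kappa-1}\le h^{1/3}$ and $C_0h^\kappa<h^{2/3}/2$. If $\mu_{i+1}\le C_1h^{2\kappa-1}$, the second entry in (24) then exceeds $C_0h^\kappa$, and so $\mu_i\le C_0^2h^{2\kappa-1}$. Backward induction gives
$$\mu[x,x+h]\le C_1h^{2\kappa-1},$$
uniformly in $x\in[g_1,g_2]$. This is (ii). □

## 6 Rigid–Plastic and Power-Law Layers

The loads in Theorem 13 vary with the pair of thicknesses. We now show that the exponent $2/3$ is also optimal for a fixed load.

**Theorem 15** *Assume (5) and (10)–(13), with $\alpha=0$ and $j_\nu(r)=k(r-g)^+$ for some $k>0$ and $g\ge0$. Let $\epsilon(\delta)>0$ tend to $0$ as $\delta\to0$. Then there is a load $f$ such that*
$$\limsup_{\delta\to0^+}\frac{\|u(g+\delta,f)-u(g,f)\|_V}{\epsilon(\delta)\,\delta^{2/3}}=\infty.$$

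*Proof* Choose a sequence of disjoint charts in $\Gamma_3$, and form $\eta^0_{N_i},\eta^1_{N_i}$ in the $i$-th chart. Put
$$\phi=g,\qquad \pi=k+\sum_ib_iN_i^{-1/2}(\eta^1_{N_i}-\eta^0_{N_i}).$$
By (22), we can choose $b_i>0$, independently of the integers $N_l$, so that the series converges in $H^{1/2}(S)$ and $\pi\ge0$. Then $(\phi,\pi)\in G_g$, and Lemma 11 provides a load $f$.

Fix $i$, and put $N=N_i$, $\delta=N^{-3/2}$ and $g'=g+\delta$. Extend $w_\nu$ to $S$ as before, and let $Y=\min\{w_\nu^+,\delta\}$. On $\Gamma_3$, we have $\pi'\ge k$ where $Y>0$, and $\pi'\le k$ where $Y<\delta$. Hence
$$b_iN^{-1/2}\int_S\big[(\eta^0_N)^2Y+(\eta^1_N)^2(\delta-Y)\big]\le\int_{\Gamma_3}(\pi'-\pi)\big[\eta^0_NY-\eta^1_N(\delta-Y)\big].$$
The estimates (23) also hold for the squares of $\eta^0$ and $\eta^1$. Together with (17), (9) and (22), they give
$$b_iN^{-1/2}\big(c_i\delta-C_iN^{-1/2}\|w\|_V\big)\le C_i\|w\|_V\big(\|w\|_V+\delta N^{1/2}\big).$$
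It follows that $\|w\|_V\ge c_i'N^{-1}=c_i'\delta^{2/3}$, where $c_i'>0$ does not depend on any $N_l$. It remains to choose $N_i\ge i$ so large that $\epsilon(N_i^{-3/2})\le c_i'/i$. □

**Remark 16** For $g>0$ we have $U(g)=gU(1)$. In this situation the last estimate in the proof of [4, Theorem 14] would give $\|w\|_V\le C\delta$, contrary to Theorem 15. That proof uses
$$j^0(u;z)+j^0(v;-z)\le\alpha_j\|u-v\|\|z\|$$
for a direction $z$ other than $v-u$. This does not follow from relaxed monotonicity, as one sees by taking $u=v$ at a kink. Continuity of $u(\cdot,f)$ does hold in our setting, by Theorem 9.

In the two examples below we assume (6) and $R\ge R_0$, and we take $\alpha=0$. The symbol $\asymp$ means equality up to constant factors.

**Example 17** Let $j_\nu(r)=kr^+$, which describes a rigid–plastic layer with yield limit $k>0$. Then $\mu$ is an atom of mass $k$ at $0$, so only triples with $r\le0\le s$ contribute to (3). For these triples $t-s\ge a+g$, and the second entry of the minimum is at most $\delta(g')^{-1/3}$. The triple $(0,0,g')$ attains this order. Theorem 13 gives
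$$M_R(g,g')\asymp\delta\,(g')^{-1/3}\asymp(g')^{2/3}-g^{2/3}.$$
Thus the displacement is Lipschitz continuous as a function of $g^{2/3}$, and this bound is sharp for every pair of thicknesses in $[0,\bar g]$.

**Example 18** Let $j_\nu(r)=kr^++(r^+)^{1+b}/(1+b)$, with $k\ge0$ and $0<b\le1$. We compare a layer of small thickness $\delta$ with the bare rigid foundation, $g=0$.

Every admissible triple satisfies $a\le t-s^+$, and hence $\mu(s,t)\ge b\delta^{b-1}a$. The second entry in (3) is therefore at most $\min\{\delta^{1-b}/b,\delta^{2/3}\}$. If $k=0$, the first entry is at most $\delta^{(1+b)/2}$. The triple $(0,\delta/2,\delta)$ attains the resulting orders. Consequently,
$$M_R(0,\delta)\asymp\begin{cases}\delta^{\max\{1-b,\,(1+b)/2\}},&k=0,\\ \delta^{\max\{1-b,\,2/3\}},&k>0.\end{cases}$$
For a pure power law the rate is not monotone in $b$. It is linear for $b=1$, approaches a linear rate as $b\to0$, and is slowest at $b=1/3$.

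## References

1. Attouch, H., Wets, R.J.-B.: Quantitative stability of variational systems. II. A framework for nonlinear conditioning. SIAM J. Optim. **3**, 359–381 (1993)
2. Brézis, H.: Problèmes unilatéraux. J. Math. Pures Appl. **51**, 1–168 (1972)
3. Giaquinta, M.: Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems. Princeton University Press, Princeton (1983)
4. Jiang, C., Zeng, B.: Continuous dependence and optimal control for a class of variational–hemivariational inequalities. Appl. Math. Optim. **82**, 637–656 (2020)
5. Kinderlehrer, D.: Remarks about Signorini's problem in linear elasticity. Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) **8**, 605–645 (1981)
6. Lions, J.-L., Magenes, E.: Non-Homogeneous Boundary Value Problems and Applications, vol. I. Springer, Berlin (1972)
7. Lions, P.-L., Villani, C.: Régularité optimale de racines carrées. C. R. Acad. Sci. Paris Sér. I Math. **321**, 1537–1541 (1995)
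8. Migórski, S., Ochal, A., Sofonea, M.: A class of variational-hemivariational inequalities in reflexive Banach spaces. J. Elast. **127**, 151–178 (2017)
9. Mironescu, P.: Superposition with subunitary powers in Sobolev spaces. C. R. Math. Acad. Sci. Paris **353**, 483–487 (2015)
10. Sofonea, M.: Optimal control of a class of variational–hemivariational inequalities in reflexive Banach spaces. Appl. Math. Optim. **79**, 621–646 (2019)
11. Tam, V.M., Chen, J.-S.: Hölder continuity and upper bound results for generalized parametric elliptical variational-hemivariational inequalities. J. Nonlinear Var. Anal. **8**, 315–332 (2024)
12. Xiao, Y.-B., Sofonea, M.: On the optimal control of variational–hemivariational inequalities. J. Math. Anal. Appl. **475**, 364–384 (2019)
13. Yen, N.D.: Hölder continuity of solutions to a parametric variational inequality. Appl. Math. Optim. **31**, 245–255 (1995)
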